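\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Gc}{\mathsf{G4pn}}
\newcommand{\Gd}{\mathsf{G4}^{\delta}}
\newcommand{\Gp}{\mathsf{G4}^{\succ}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\lo}{\mathsf{o}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\trig}{\mathsf{t}}
\newcommand{\blk}{\mathsf{b}}
\newcommand{\nc}{\mathrel{|\mkern-3mu{\sim}}}

\begin{document}

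\title{A complete logic of control for prioritized default deontic reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{Abstract}
{\small
A controlled sequent records, next to a defeasible conclusion, formulas that must remain unprovable. Piazza and Sabatini proved that every credulous consequence of a finite, unprioritized system of defaults and norms has a controlled proof, for some choice of control sets, in a calculus with a semi-analytic cut. They left the prioritized case open. We give cut-free controlled calculi for finite systems with priorities in the style of Brewka. These calculi are strongly adequate for credulous, skeptical and mixed consequence. They are also complete in a stronger sense: a sequent is derivable exactly when its conclusion survives every addition of assumptions that respects its control set. The calculi use a hypothetical notion of soundness. We characterize the finitely based consequence relations that the original calculi capture, and show that two ordered defaults already fall outside this class. Finally, we determine the worst-case size of control sets, up to a factor of two for credulous consequence and up to polynomial factors for skeptical consequence. For propositional systems with priorities given by partial orders, derivability is coNEXP-complete for credulous queries and coNP-complete for skeptical ones.\par}

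\section{Introduction}

Norms rarely have equal standing. A statute prevails over a regulation, and a colonel's order over a captain's. Yet a superior norm may lie dormant, because its condition has not been established. An agent who follows the inferior norm in the meantime has two questions to answer. The first is what follows from her present information. The second is what she may go on to learn without having to withdraw her conclusion.

The first question has a well-developed proof theory in the absence of priorities. Bonatti and Olivetti \cite{BO02} gave sequent calculi with provability constraints for credulous and skeptical consequence in Reiter's default logic \cite{Reiter80}. Later work includes calculi for variants of that logic \cite{Lupea08}, hybrid hypersequents \cite{Sabatini25} and argumentative calculi \cite{BSZ24}. Priorities have been studied extensively on the semantic and computational side \cite{Brewka94,BH95,Horty07,Rintanen98}. A version of the second question is known in formal argumentation as the problem of \emph{stability} \cite{OBB20}.

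Controlled sequents \cite{PP17} suit both questions, since they carry a set of formulas that are required to remain unprovable. Piazza and Sabatini \cite{PS25} associate a controlled calculus $\Gd$ with each finite default theory $\langle\W,\D\rangle$. Their main result is \emph{strong adequacy}: a sequent with antecedent $\Gamma$ and succedent $\Delta$ is provable, for some choice of control sets, if and only if $\bigvee\Delta$ belongs to a modified extension \cite{Lukas88} of $\langle\W\cup\Gamma,\D\rangle$. They obtain the same result for obligations and permissions \cite[Theorems 3.8 and 3.10]{PS25}. Their calculi need a primitive semi-analytic cut, and their argument relies on semi-monotonicity, which priorities destroy. In their concluding section they ask for a treatment of priorities, and suggest that it may call for a hypothetical notion of soundness. The following variant of Horty's order puzzle \cite{Horty07} shows the difficulty.

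\begin{example}\label{ex:intro}
A colonel orders that the window be open $(q)$ if the heat is on $(p)$. A captain orders that the heat be on and the window closed. Read the orders as defaults
\[
d_1=\frac{p:q}{q}\qquad\succ\qquad d_2=\frac{\top:p\wedge\neg q}{p\wedge\neg q}.
\]
With no assumptions, only $d_2$ can be applied, and it yields $p\wedge\neg q$. This step is legitimate only because $p$ is not provable beforehand. The relevant constraint is thus violated by the conclusion of the step itself, whereas $\Gd$ checks constraints after adding the conclusions of all the defaults used.
\end{example}

We introduce cut-free calculi $\Gp$ for finite prioritized systems of defaults and norms. The semantics agrees with that of \cite{PS25} when there are no priorities, and includes Brewka's \cite{Brewka94} for normal defaults. We strengthen the adequacy theorem in two directions.
\begin{itemize}
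\item[$(i)$] Strong adequacy holds with priorities, and with either a credulous or a skeptical attitude, chosen separately for facts and for norms (Theorem \ref{thm:adequacy}).
\item[$(ii)$] Completeness holds for \emph{every} control set that guarantees the conclusion, rather than for some control set (Theorem \ref{thm:exact}). This answers the agent's second question, and we know of no earlier result of this kind even without priorities.
\end{itemize}
These are new calculi; we do not eliminate cut from $\Gd$ itself. Some change of format is unavoidable. Among finitely based consequence relations, three postulates characterize those captured by a $\Gd$ calculus, and Example \ref{ex:intro} violates one of them (Theorem \ref{thm:scope}). Even when the postulates hold, simulating $n$ ordered defaults may take $2^n-1$ unordered ones (Theorem \ref{thm:lex}).

Section \ref{sec:prelim} defines prioritized systems and their consequence relations. Section \ref{sec:calculi} presents the calculi and proves $(i)$ and $(ii)$. Section \ref{sec:scope} contains the comparison with $\Gd$, the lower bounds on control sets and the complexity of derivability. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists some remaining questions.

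\section{Preliminary notions and results}\label{sec:prelim}

\subsection{The classical base}
Formulas are built from atoms by $\neg,\wedge,\vee$. We abbreviate $\neg A\vee B$ as $A\to B$, and write $Cn$ for classical closure. We use the cut-free calculus $\Gc$ of \cite[Figure 1]{PS25}, and need only two facts about it. It proves exactly the classically valid sequents \cite[Proposition 2.1]{PS25}, and its proofs contain only subformulas of the end-sequent and their negations.

Formulas may carry a label $\star\in\{\lf,\lo\}$, for facts and obligations. Permission extensions are defined in \cite{PS25} by the same clauses as obligation extensions, so they are covered by reading $\lo$ as permission. A \emph{base} is a finite set $X$ of labelled formulas, and $X^\star$ is the set of its formulas with label $\star$.

\subsection{Prioritized defaults and norms}
A \emph{rule} has the form
\[
\frac{B:C_1,\ldots,C_j}{D}\qquad(j\geq1),
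\]
where the \emph{prerequisite} $B$, the \emph{justifications} $C_i$ and the \emph{conclusion} $D$ are labelled formulas. It is a \emph{default} if all its labels are $\lf$, and a \emph{norm} if its conclusion has label $\lo$. The norms of \cite{PS25} have $\lo$-labelled justifications and a prerequisite of either kind. A rule is \emph{normal} if $j=1$ and $C_1=D$.

\begin{definition}
A \emph{prioritized system} consists of finite sets of axioms $\W^\lf$ and $\W^\lo$, a finite non-empty set $\D$ of defaults, a finite set $\N$ of norms and, for each $\R\in\{\D,\N\}$, a non-empty set $\Omega_\R$ of strict partial orders on $\R$. It is \emph{unprioritized} if $\Omega_\D$ and $\Omega_\N$ contain only the empty order.
\end{definition}

We read $e\succ d$ as saying that $e$ takes precedence over $d$. We say that the priorities are \emph{given by partial orders} if each $\Omega_\R$ is either $\{\succ\}$ or the set of linear extensions of $\succ$, for a specified order $\succ$ on $\R$.

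Fix a system with $n$ rules and $k$ occurrences of justifications, so that $k\geq n$. A base $X$ \emph{entails} $A^\star$, in symbols $X\models A^\star$, if $A\in Cn(\W^\star\cup X^\star)$. For $H\subseteq\D\cup\N$, let $just(H)$ be its set of justifications and $concl^\star(H)$ its set of $\star$-labelled conclusions. Put
\[
H\rhd A^\star=\Big(\bigwedge concl^\star(H)\to A\Big)^\star .
\]
Thus $X\models H\rhd A$ says that $A$ is provable once the rules in $H$ have been applied. Clearly,
\begin{equation}\label{eq:mono}
\text{if }H\subseteq H'\text{, then }H\rhd A\text{ classically implies }H'\rhd A.
\end{equation}
Write $H+d$ for $H\cup\{d\}$. For a rule $d\notin H$ with prerequisite $B$, define its \emph{trigger} and its set of \emph{blockers} by
\[
\trig(H,d)=H\rhd B,\qquad \blk(H,d)=\{(H+d)\rhd\neg C\mid C\in just(H+d)\},
\]
where negation preserves labels. A \emph{test} is a formula $H\rhd B$ or $H\rhd\neg C$, with $B$ a prerequisite and $C$ a justification. There are at most $(n+k)2^n$ tests.

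\begin{definition}\label{def:run}
Let $X$ be a base. A rule $d\notin H$ is \emph{active at $H$} over $X$ if $X$ entails $\trig(H,d)$ and no member of $\blk(H,d)$.

Let ${\succ}\in\Omega_\R$. A \emph{$\succ$-run of $\R$ from $H_0$} is a sequence $d_1,\ldots,d_m$ in $\R$, with $m\geq0$, such that, putting $H_i=H_{i-1}+d_i$, each $d_i$ is active at $H_{i-1}$ and no $e\succ d_i$ is active at $H_{i-1}$. Its \emph{outcome} is $H_m$. The run is \emph{complete} if no member of $\R$ is active at $H_m$.
\end{definition}

Every run extends to a complete one: as long as some rule is active, append a $\succ$-maximal active rule.

\subsection{Credulous, skeptical and mixed consequence}
\emph{Queries} are generated by $\varphi::=A^\star\mid\exists_\R\varphi\mid\forall_\R\varphi$, with $\R\in\{\D,\N\}$.

\begin{definition}\label{def:query}
We put $X\Vdash[H]A$ if $X\models H\rhd A$. We put $X\Vdash[H]\exists_\R\varphi$ if $X\Vdash[H']\varphi$ for the outcome $H'$ of some complete $\succ$-run of $\R$ from $H$, for some ${\succ}\in\Omega_\R$. The clause for $\forall_\R$ has `every' in place of both occurrences of `some'. Finally, $X\nc\varphi$ means $X\Vdash[\varnothing]\varphi$.
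\end{definition}

The \emph{credulous} queries are $\exists_\D A^\lf$ and $\exists_\D\exists_\N A^\lo$. The \emph{skeptical} queries are $\forall_\D A^\lf$ and $\forall_\D\forall_\N A^\lo$. The \emph{mixed} queries are $\forall_\D\exists_\N A^\lo$ and $\exists_\D\forall_\N A^\lo$.

Recall that $\langle\mathcal E,\mathcal F\rangle$ is a \emph{modified extension} of $\langle\W,\D\rangle$ if it is the limit of the following iteration, started from $\langle\W,\varnothing\rangle$. At each stage, close the first component under $Cn$. Add to the two components the conclusion $D$ and the justifications of each default $d$ whose prerequisite has been reached and which satisfies
\begin{equation}\label{eq:luk}
\neg C\notin Cn(\mathcal E\cup\{D\})\quad\text{for all }C\in\mathcal F\cup just(\{d\}).
\end{equation}
The formulation in \cite{PS25} admits sets of defaults at once. This is equivalent, since a set passes the corresponding check only if each of its members does. \emph{Deontic extensions} arise by the same iteration from $\W^\lo$ and $\N$, with factual prerequisites evaluated in a fixed modified extension.\footnote{The displayed consistency clause in \cite[Section 2.3]{PS25} omits the justifications of the norms with deontic conditions that are being applied. We include them, in accordance with the surrounding text and with the rules of the calculus given there.}

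\begin{lemma}\label{lem:agree}
Consider an unprioritized system whose norms have $\lo$-labelled justifications. Then $X\nc\exists_\D A^\lf$ if and only if $A$ belongs to a modified extension of $\langle\W^\lf\cup X^\lf,\D\rangle$. Likewise, $X\nc\exists_\D\exists_\N A^\lo$ if and only if $A$ belongs to a deontic extension generated from $\W^\lo\cup X^\lo$ over such a modified extension.
\end{lemma}

\begin{proof}
Given a modified extension, list by stages the set $H$ of defaults used in the iteration. Then $\mathcal E=Cn(\W^\lf\cup X^\lf\cup concl^\lf(H))$ and $\mathcal F=just(H)$. By \eqref{eq:luk}, each listed default is active at its turn. A default active at $H$ would have its prerequisite in $\mathcal E$ and would satisfy \eqref{eq:luk}, so it would belong to $H$. Hence the list is a complete run.

Conversely, let $H$ be the outcome of a complete run, and define $\mathcal E,\mathcal F$ by the same equations. All members of $H$ satisfy \eqref{eq:luk}, because the last one was active. By induction along the run, the iteration uses all of them. It uses no other default, since the first such default would be active at $H$.

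The argument for norms is the same. Applying norms changes no factual conclusion, so factual prerequisites are evaluated in $\mathcal E$ and the factual blockers remain unentailed.
\end{proof}

For normal defaults, taking $\Omega_\D$ to be the set of linear extensions of an order gives Brewka's prioritized extensions \cite{Brewka94}, \cite[Definition 4.3]{Rintanen98}. Brewka also skips defaults whose conclusion is already provable. Applying such a normal default changes neither the theory nor the status of any other default.

\section{Controlled sequent calculi for prioritized information}\label{sec:calculi}

\subsection{Control sets}
A \emph{goal} is an expression of one of the forms
\[
[H]\varphi,\qquad [H,\succ]Q_\R\varphi,\qquad \on(H,d),\qquad \off(H,d),
\]
where $Q\in\{\exists,\forall\}$, ${\succ}\in\Omega_\R$ and $d\notin H$. Satisfaction of $[H,\succ]Q_\R\varphi$ is defined as in Definition \ref{def:query}, with the order fixed to be $\succ$. A base satisfies $\on(H,d)$ if $d$ is active at $H$ over it, and $\off(H,d)$ otherwise. We abbreviate the goal $[\varnothing]\varphi$ as $\varphi$.

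\begin{definition}\label{def:sequent}
A \emph{controlled sequent} $\Gamma\vdash_\bS\G$ consists of a base $\Gamma$, a finite \emph{control set} $\bS$ of labelled formulas, and a finite set $\G$ of goals.
\begin{itemize}
\item[$(i)$] A base is \emph{compatible} with $\bS$ if it entails no member of $\bS$.
\item[$(ii)$] A \emph{counterexample} to the sequent is a base that entails every member of $\Gamma$, is compatible with $\bS$, and satisfies no goal in $\G$.
\item[$(iii)$] The sequent is \emph{valid} if it has no counterexample.
\item[$(iv)$] The sequent is \emph{sound} if $\Gamma$ is compatible with $\bS$.
\end{itemize}
\end{definition}

So $\Gamma\vdash_\bS\varphi$ is valid when $\varphi$ holds whatever is added to $\Gamma$, provided that no member of $\bS$ becomes provable. Soundness is hypothetical in the following sense. The conclusions of the rules used are not added to $\Gamma$ before the check. Instead, each constraint $H\rhd A$ names the rules under which $A$ is assumed to be unprovable. The positive conditions of \cite{PS25} need no separate place, as they are verified by premises of the rules.

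\begin{figure}
\small
\begin{flushleft}\textsc{control rules}\end{flushleft}
\[
\dfrac{\W^\star,\Gamma^\star\vdash A}{\Gamma\vdash_{\bS,A^\star}\G}\ ctl
\qquad\qquad
\dfrac{\Gamma\vdash_{\bS,H\rhd A}\G}{\Gamma\vdash_\bS\G,[H]A}\ out
\]
\medskip
\[
\dfrac{\Gamma\vdash_{\bS,\trig(H,d)}\G\qquad\{\Gamma,E\vdash_\bS\G\}_{E\in\blk(H,d)}}{\Gamma\vdash_\bS\G,\on(H,d)}\ on
\qquad
\dfrac{\Gamma,\trig(H,d)\vdash_{\bS,\blk(H,d)}\G}{\Gamma\vdash_\bS\G,\off(H,d)}\ \mathit{off}
\]
\medskip
\begin{flushleft}\textsc{order rules}\end{flushleft}
\[
\dfrac{\Rightarrow[H,\succ]\exists_\R\varphi}{\Rightarrow[H]\exists_\R\varphi}\ ord_\exists
\qquad\qquad
\dfrac{\{\Rightarrow[H,\succ]\forall_\R\varphi\}_{{\succ}\in\Omega_\R}}{\Rightarrow[H]\forall_\R\varphi}\ ord_\forall
\]
\medskip
\begin{flushleft}\textsc{extra-logical rules}\end{flushleft}
\[
\dfrac{\Rightarrow\on(H,d)\qquad\{\Rightarrow\off(H,e)\}_{e\succ d}\qquad\Rightarrow[H+d,\succ]\exists_\R\varphi}{\Rightarrow[H,\succ]\exists_\R\varphi}\ \delta_d
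\]
\medskip
\[
\dfrac{\{\Rightarrow\off(H,e)\}_{e}\qquad\Rightarrow[H]\varphi}{\Rightarrow[H,\succ]\exists_\R\varphi}\ stop
\]
\medskip
\[
\dfrac{\Rightarrow\{\on(H,e)\}_e,[H]\varphi\qquad\big\{\Rightarrow\off(H,d),\{\on(H,e)\}_{e\succ d},[H+d,\succ]\forall_\R\varphi\big\}_d}{\Rightarrow[H,\succ]\forall_\R\varphi}\ all
\]
\caption{The rules of $\Gp$. Commas denote union, and $\Rightarrow\G'$ abbreviates $\Gamma\vdash_\bS\G,\G'$. In the last three rules, $d$ and $e$ range over $\R\setminus H$.}
\label{fig:rules}
\end{figure}

\begin{definition}
The calculus $\Gp$ consists of $\Gc$, which derives the premise of $ctl$, and the rules in Figure \ref{fig:rules}. The $\off$ premises of $stop$ may be omitted when $\varphi$ is a formula. A \emph{proof} is a derivation whose end-sequent is sound.
\end{definition}

Besides $\Gc$, there are eight fixed schemes and one scheme $\delta_d$ for each default or norm. None of them is a cut. Every formula in a derivation is a subformula, or the negation of a subformula, of one of the following: an axiom, a formula of the end-sequent, a test, or a formula $H\rhd A$ with $A$ taken from a goal of the end-sequent. Unprovability is checked only at the root.

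The ingredients are familiar. If provability is read as a box, $ctl$ is the usual rule of the modal logic $\mathbf K$, and the extra-logical rules unfold an iteration as in dynamic logic. The use of provability constraints to separate the cases of a skeptical argument goes back to \cite{BO02}.

\subsection{Structural properties}

\begin{lemma}\label{lem:unfold}
Let $d,e$ range over $\R\setminus H$, and let `active' mean active at $H$ over $X$.
\begin{itemize}
\item[$(i)$] $X\Vdash[H,\succ]\exists_\R\varphi$ if and only if either no $e$ is active and $X\Vdash[H]\varphi$, or there is an active $d$ with no active $e\succ d$ such that $X\Vdash[H+d,\succ]\exists_\R\varphi$.
\item[$(ii)$] $X\nVdash[H,\succ]\forall_\R\varphi$ if and only if either no $e$ is active and $X\nVdash[H]\varphi$, or there is an active $d$ with no active $e\succ d$ such that $X\nVdash[H+d,\succ]\forall_\R\varphi$.
\end{itemize}
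\end{lemma}

\begin{proof}
The empty run is complete exactly when no $e$ is active. The other complete runs consist of an active $d$ with no active superior, followed by a complete run from $H+d$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every prioritized system, a controlled sequent is derivable in $\Gp$ if and only if it is valid.
\end{theorem}

\begin{proof}
$(\Rightarrow)$ If the premise of $ctl$ is classically valid, every base entailing $\Gamma$ entails $A^\star$, so the conclusion has no counterexample. For the other rules, we check that a counterexample $X$ to the conclusion is a counterexample to some premise.

For $out$, we have $X\not\models H\rhd A$. For $on$, the rule $d$ is inactive, so $X$ fails to entail the trigger or entails a blocker. For $\mathit{off}$, the rule $d$ is active, so $X$ entails the trigger and no blocker. The order rules follow from Definition \ref{def:query}, the rules $\delta_d$ and $stop$ from Lemma \ref{lem:unfold}$(i)$, and $all$ from Lemma \ref{lem:unfold}$(ii)$. For the short form of $stop$, suppose $X\Vdash[H]A$. There is a complete run from $H$, and its outcome $H'$ has $X\Vdash[H']A$ by \eqref{eq:mono}. So $X$ would satisfy the principal goal.

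$(\Leftarrow)$ We use a saturation argument in the style of Sch\"utte. Let $\Gamma\vdash_\bS\G$ be underivable. Call a labelled formula \emph{relevant} if it belongs to $\Gamma\cup\bS$, is a test, or has the form $H\rhd A$ with $A$ the formula of a query in $\G$. Call a goal \emph{relevant} if it is an $\on$ or $\off$ goal, or if its query is a final segment of a query in $\G$. There are finitely many relevant formulas and goals. Hence the sequent extends, componentwise, to a maximal underivable sequent $\Gamma'\vdash_{\bS'}\G'$ built from them.

Consider a rule instance other than $ctl$ with this conclusion, in which the context is all of $\G'$. Such a choice of context is possible because goals form a set. Each premise extends $\Gamma'\vdash_{\bS'}\G'$ by relevant items, and some premise is underivable. By maximality:
\begin{itemize}
\item[$(*)$] for some premise, everything that it adds already belongs to the corresponding component of $\Gamma'\vdash_{\bS'}\G'$.
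\end{itemize}

Put $X=\Gamma'$. This base is compatible with $\bS'$, as otherwise $\Gc$ and $ctl$ would derive the sequent. We claim that it satisfies no goal in $\G'$. Three cases follow directly from $(*)$.
\begin{itemize}
\item[$-$] If $[H]A\in\G'$, then $H\rhd A\in\bS'$, so $X\nVdash[H]A$.
\item[$-$] If $\on(H,d)\in\G'$, then the trigger is in $\bS'$ or some blocker is in $X$, so $d$ is inactive.
\item[$-$] If $\off(H,d)\in\G'$, then the trigger is in $X$ and all blockers are in $\bS'$, so $d$ is active.
\end{itemize}
For the remaining goals we use induction on the number of quantifiers. Among goals with the same number, we first treat those with a fixed order, by a secondary induction on $n-|H|$.
\begin{itemize}
\item[$-$] Let $[H,\succ]\exists_\R\varphi\in\G'$. By $(*)$, the full form of $stop$ and each $\delta_d$ have a premise whose displayed goal is in $\G'$, and is therefore not satisfied. So every alternative in Lemma \ref{lem:unfold}$(i)$ fails.
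\item[$-$] Let $[H,\succ]\forall_\R\varphi\in\G'$. By $(*)$, some premise of $all$ has all its displayed goals in $\G'$, so none of them is satisfied. This is one of the alternatives in Lemma \ref{lem:unfold}$(ii)$.
\item[$-$] If $[H]\exists_\R\varphi\in\G'$, then $[H,\succ]\exists_\R\varphi\in\G'$ for every ${\succ}\in\Omega_\R$. If $[H]\forall_\R\varphi\in\G'$, then $[H,\succ]\forall_\R\varphi\in\G'$ for some ${\succ}\in\Omega_\R$. The two preceding cases apply.
\end{itemize}
Hence $X$ is a counterexample to $\Gamma\vdash_\bS\G$.
\end{proof}

\begin{corollary}\label{cor:cut}
Derivability in $\Gp$ is closed under weakening of each component, and under the following cut rules, where $Q\in\{\exists,\forall\}$:
\[
\frac{\Gamma\vdash_{\bS,A}\G\qquad\Gamma,A\vdash_\bS\G}{\Gamma\vdash_\bS\G}
\qquad\quad
\frac{\Gamma\vdash_{\bS_1}\forall_\D(B\vee A)^\lf\qquad\Gamma\vdash_{\bS_2}Q_\D(C\vee\neg A)^\lf}{\Gamma\vdash_{\bS_1,\bS_2}Q_\D(B\vee C)^\lf}
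\]
The second rule also preserves provability.
\end{corollary}

\begin{proof}
Weakening clearly preserves validity. A counterexample to the conclusion of the first rule is a counterexample to its right or left premise, according as it entails $A$ or not. The second rule preserves validity because an outcome that yields $B\vee A$ and $C\vee\neg A$ yields $B\vee C$. Now apply Theorem \ref{thm:exact}. Finally, a base compatible with $\bS_1$ and with $\bS_2$ is compatible with their union.
\end{proof}

\subsection{Strong adequacy}
By Lemma \ref{lem:agree}, the consequence relations treated in \cite{PS25} are the unprioritized, credulous cases of the next theorem.

\begin{theorem}\label{thm:adequacy}
Consider a prioritized system with $n$ rules and $k$ occurrences of justifications. For every base $\Gamma$ and query $\varphi$, we have $\Gamma\nc\varphi$ if and only if $\Gp$ proves $\Gamma\vdash_\bS\varphi$ for some $\bS$. Moreover:
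\begin{itemize}
\item[$(i)$] one can always take $|\bS|\leq(n+k)2^n$;
\item[$(ii)$] if $\varphi$ is credulous, one can take $|\bS|\leq n+k$, and a proof with $O(nk)$ inferences outside its $\Gc$ subproofs.
\end{itemize}
\end{theorem}

\begin{proof}
$(\Leftarrow)$ The end-sequent is valid by Theorem \ref{thm:exact}, and $\Gamma$ is compatible with $\bS$. Since $\Gamma$ is not a counterexample, $\Gamma\nc\varphi$.

$(\Rightarrow)$ Let $\bS$ be the set of tests not entailed by $\Gamma$, so that the sequent is sound. A base $X$ that entails $\Gamma$ and is compatible with $\bS$ entails the same tests as $\Gamma$. It therefore has the same runs and the same complete runs. By induction on $\psi$, $\Gamma\Vdash[H]\psi$ implies $X\Vdash[H]\psi$ for all $H$. So the sequent is valid, and Theorem \ref{thm:exact} gives a proof. This also establishes $(i)$.

For $(ii)$, take a complete run of $\D$, followed where appropriate by one of $\N$, witnessing $\Gamma\nc\varphi$. Let $d_1,\ldots,d_m$ be their concatenation, with stages $\varnothing=H_0\subset\cdots\subset H_m$. Put the following formulas into $\bS$:
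\begin{itemize}
\item[$(a)$] $H_m\rhd\neg C$, for each $C\in just(H_m)$;
\item[$(b)$] $H_j\rhd B$, for each prerequisite $B$, where $j$ is the greatest index with $\Gamma\not\models H_j\rhd B$, if there is one.
\end{itemize}
Then $|\bS|\leq n+k$. The formulas in $(a)$, if any, are the blockers of $d_m$ at $H_{m-1}$, so $\Gamma$ is compatible with $\bS$.

Follow each run upwards by $ord_\exists$, the rules $\delta_{d_i}$ and $stop$. The last goal $[H_m]A$ is obtained by $out$ and $ctl$. Two kinds of side goal remain.

For $\on(H_{i-1},d_i)$, apply $on$. The first premise follows by $ctl$, since $\Gamma$ entails the trigger. So do the others, since each blocker implies a formula in $(a)$ by \eqref{eq:mono}.

For $\off(H_i,e)$, where $e$ is inactive at $H_i$, apply $\mathit{off}$. If $\Gamma$ entails a blocker, the premise follows by $ctl$. Otherwise $\Gamma\not\models\trig(H_i,e)$. Then $\trig(H_i,e)$ implies a formula in $(b)$ by \eqref{eq:mono}, and $ctl$ applies again.

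There are at most $n+2$ applications of $\delta$ and $stop$, and the side goals of each take $O(n+k)$ inferences. Since $n\leq k$, the bound follows.
\end{proof}

These arguments do not use decidability. Theorems \ref{thm:exact} and \ref{thm:adequacy} therefore also hold for finite systems of first-order sentences, with Gentzen's cut-free $\mathbf{LK}$ in place of $\Gc$. The valid controlled sequents are then recursively enumerable, although soundness of the end-sequent becomes undecidable.

\section{The scope and the cost of control}\label{sec:scope}

We return to propositional logic. When only defaults are involved, we omit the label $\lf$ and the subscript $\D$ on quantifiers. In the concrete systems below, there are no axioms.

\subsection{What the original calculi capture}
The \emph{$m$-credulous relation} of $\langle\W,\D'\rangle$ holds between $\Gamma$ and $A$ when $A$ belongs to a modified extension of $\langle\W\cup\Gamma,\D'\rangle$. By \cite[Theorem 3.8]{PS25}, as recalled in the introduction, these are exactly the relations for which some $\Gd$ calculus is strongly adequate. In \cite{PS25}, justifications must be satisfiable and conclusions non-tautological. The theories we construct meet these requirements.

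Fix a finite consistent $\W$. For a finite non-empty set $P$ of atoms, let $U_\Gamma$ be the set of valuations of $P$ that extend to a model of $\W\cup\Gamma$. Let $\chi_U$ be a formula over $P$ whose set of models is $U$, and write $\chi_u$ for $\chi_{\{u\}}$. Note that $U_{\{\chi_U\}}=U$ whenever $U\subseteq U_\varnothing$.

\begin{definition}
A relation $\nc$ between finite sets of formulas and formulas is \emph{finitely based} if there are $P$ and a map $\varepsilon$, assigning to each $U\subseteq U_\varnothing$ a family of subsets of $U$, such that
\[
\Gamma\nc A\quad\text{if and only if}\quad A\in Cn(\W\cup\Gamma\cup\{\chi_V\})\text{ for some }V\in\varepsilon(U_\Gamma).
\]
\end{definition}

This covers the usual semantics of a finite default theory. Let $P$ contain the atoms of its defaults. Suppose that the extensions have the form $Cn(\W\cup\Gamma\cup concl(H))$, and that the qualifying sets $H$ depend only on which formulas over $P$ follow from $\W\cup\Gamma$. Then they depend only on $U_\Gamma$. For credulous consequence, let $\varepsilon(U)$ consist of the sets $\{u\in U\mid u\text{ satisfies }concl(H)\}$ with $H$ qualifying. For skeptical consequence, let it contain just their union. This applies to Definition \ref{def:run}, to the extensions of \cite{Reiter80,BH95}, and to those of \cite{Horty07} with fixed priorities.

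\begin{theorem}\label{thm:scope}
A finitely based relation $\nc$ is the $m$-credulous relation of some finite theory $\langle\W,\D'\rangle$ if and only if, for all $\Gamma,A,B$:
\begin{itemize}
\item[$(a)$] $\Gamma\nc\top$;
\item[$(b)$] $\Gamma\nc\bot$ only if $\W\cup\Gamma$ is inconsistent;
\item[$(c)$] if $\Gamma\nc A\wedge B$, then $\Gamma\cup\{A\}\nc B$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:agree} throughout.

$(\Rightarrow)$ Complete runs exist, which gives $(a)$. Applying an active default preserves consistency, which gives $(b)$. For $(c)$, take a complete run over $\Gamma$ whose extension $\mathcal E$ contains $A\wedge B$. It is still a run over $\Gamma\cup\{A\}$. Indeed, its prerequisites remain provable, and every intermediate theory is included in $\mathcal E$, which is consistent with each justification used. Any completion of this run yields $B$.

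$(\Leftarrow)$ By $(a)$, each $\varepsilon(U)$ is non-empty, so $\Gamma\nc A$ for all $A\in Cn(\W\cup\Gamma)$. By $(b)$, we have $\varnothing\notin\varepsilon(U)$ when $U\neq\varnothing$. Let $\D'$ consist of the defaults
\[
d_{U,V}=\frac{\chi_U:\{\chi_v\}_{v\in V}}{\chi_V}\qquad(U\subseteq U_\varnothing,\ V\in\varepsilon(U),\ V\neq U).
\]
If there are none, $\nc$ is classical consequence from $\W$, and the single default $\frac{p:p}{p}$ will do.

Over $\Gamma$, the default $d_{U,V}$ is active at $\varnothing$ exactly when $V\subseteq U_\Gamma\subseteq U$. A default $d_{U',V'}$ applied after it must keep each $\chi_v$ with $v\in V$ consistent. So $V\subseteq V'$, and it adds nothing. Hence the $m$-credulous consequences of $\Gamma$ are the members of $Cn(\W\cup\Gamma)$ and of the sets
\begin{equation}\label{eq:exts}
Cn(\W\cup\Gamma\cup\{\chi_V\}),\qquad V\in\varepsilon(U),\quad V\subseteq U_\Gamma\subseteq U.
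\end{equation}
Taking $U=U_\Gamma$, we see that they include every $A$ with $\Gamma\nc A$.

Conversely, let $U,V$ be as in \eqref{eq:exts}. Then $\{\chi_U\}\nc\chi_{U_\Gamma}\wedge\chi_V$, so $(c)$ gives $\{\chi_U,\chi_{U_\Gamma}\}\nc\chi_V$. The set of valuations associated with this antecedent is $U_\Gamma$. Thus, for some $V'\in\varepsilon(U_\Gamma)$, the set $\W\cup\{\chi_U,\chi_{U_\Gamma},\chi_{V'}\}$ implies $\chi_V$. Each member of $V'$ extends to a model of that set, so $V'\subseteq V$. Therefore $\Gamma\nc A$ for every $A$ in \eqref{eq:exts}.
\end{proof}

The necessity of $(c)$ is a semantic counterpart of the safe cautious monotony of \cite[Theorem 3.7]{PS25}; the point of the theorem is sufficiency. For related work on representability, and on translations between default logics, see \cite{EMTT96,Liberatore04}.

\begin{corollary}\label{cor:scope}
No $\Gd$ calculus, whatever its default theory, is strongly adequate for the system of Example \ref{ex:intro}. By contrast, for every finite $\langle\W,\D\rangle$ with $\W$ consistent, some $\Gd$ calculus is strongly adequate for the relation `$A$ belongs to $Cn(\W\cup\Gamma)$ or to a Reiter extension of $\langle\W\cup\Gamma,\D\rangle$'.
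\end{corollary}

\begin{proof}
In the example, the only extension over $\varnothing$ is $Cn(\{p,\neg q\})$, and the only one over $\{p\}$ is $Cn(\{p,q\})$. So $(c)$ fails.

The second relation is finitely based: add $U$ to each family $\varepsilon(U)$ for credulous consequence. It satisfies $(a)$. Conditions $(b)$ and $(c)$ are clear for members of $Cn(\W\cup\Gamma)$. For members of extensions, they follow from two facts in \cite[Section 2]{Reiter80}. An extension is inconsistent only if the axioms are, and it remains an extension when some of its members are added to the axioms.
\end{proof}

Reiter's logic is not semi-monotonic, so the obstacle for $\Gd$ is the failure of $(c)$ rather than that of semi-monotonicity. Hypothetical soundness meets no such obstacle. In particular, the semantics of \cite{BH95,Horty07} can be treated as well, though with many more rules than $\Gp$ has.

\begin{proposition}\label{prop:all}
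Let $\nc$ be finitely based. Take formulas as goals, with $X$ satisfying $A$ when $X\nc A$. Consider the calculus formed by $\Gc$, $ctl$ and, for all $U\subseteq U_\varnothing$ and $V\in\varepsilon(U)$, the rule
\[
\frac{\Gamma\vdash_{\bS,\chi_U}\G\qquad\{\Gamma,\neg\chi_u\vdash_\bS\G\}_{u\in U}\qquad\Gamma\vdash_{\bS,\chi_V\to A}\G}{\Gamma\vdash_\bS\G,A}
\]
It derives exactly the valid sequents, and it is strongly adequate for $\nc$.
\end{proposition}

\begin{proof}
We have $X\nc A$ exactly when, for some $U$ and $V\in\varepsilon(U)$, the base $X$ entails $\chi_U$ and $\chi_V\to A$, but entails no $\neg\chi_u$ with $u\in U$. So a counterexample to the conclusion is a counterexample to a premise. Conversely, saturate an underivable sequent as in Theorem \ref{thm:exact}, counting the finitely many formulas displayed in these rules as relevant. By $(*)$, the saturated antecedent violates one of these requirements for each goal $A$ and each pair $U,V$. It is therefore a counterexample. For strong adequacy, take $\bS=\{\neg\chi_u\mid u\in U_\Gamma\}$. Every base $X$ entailing $\Gamma$ and compatible with $\bS$ has $U_X=U_\Gamma$.
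\end{proof}

Even where $\Gd$ suffices, it can be exponentially less concise. Let $\mathcal L_n$ be the system
\[
\frac{\top:p_1}{p_1}\succ\cdots\succ\frac{\top:p_n}{p_n}.
\]

\begin{theorem}\label{thm:lex}
The least number of defaults in a theory whose $m$-credulous relation is the credulous relation of $\mathcal L_n$ is exactly $2^n-1$, even if further atoms are allowed.
\end{theorem}

\begin{proof}
Read a valuation of $p_1,\ldots,p_n$ as a binary number, with $p_1$ most significant. Over a consistent $\Gamma$, the only extension of $\mathcal L_n$ adds to $\Gamma$ the greatest value consistent with it. Let $\theta_j$ say that the value is at least $j$. The normal defaults $\frac{\top:\theta_j}{\theta_j}$, for $1\leq j<2^n$, produce the same extension. This is the upper bound.

Now let $\langle\W',\D'\rangle$ have the required relation. The axioms $\W'$ are tautologies, since otherwise the consistent set $\{\neg\bigwedge\W'\}$ would yield $\bot$. Let $w_j$ be the valuation with value $j$ that makes all further atoms of $\D'$ false. For $i<j$, put $\Gamma_{i,j}=\{\chi_{w_i}\vee\chi_{w_j}\}$. Its only extension in $\mathcal L_n$ is $Cn(\{\chi_{w_j}\})$.

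For $1\leq j<2^n$, take a run of $\D'$ over $\Gamma_{j-1,j}$ that yields $\chi_{w_j}$. Let $d_j$ be its first default whose conclusion does not follow from $\Gamma_{j-1,j}$. The prerequisite of $d_j$ holds at both $w_{j-1}$ and $w_j$. As the run preserves consistency, the conclusion holds at $w_j$, and so fails at $w_{j-1}$. Consequently all justifications of $d_j$ hold at $w_j$.

Suppose $d_i=d_j$ with $i<j$. The conclusion holds at $w_i$ and fails at $w_{j-1}$, so $i<j-1$. The prerequisite holds at both valuations, and the justifications hold at $w_i$. Hence this default is active at $\varnothing$ over $\Gamma_{i,j-1}$, and it yields $\chi_{w_i}$. But $\chi_{w_i}\notin Cn(\{\chi_{w_{j-1}}\})$. So the $d_j$ are pairwise distinct.
\end{proof}

\subsection{The size of control sets}
The next bounds concern valid sequents. They therefore apply to any calculus that is correct for Definition \ref{def:sequent}. An exponential lower bound for one particular skeptical calculus, that of \cite{BO02}, was proved in \cite{BMMTV11}.

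\begin{theorem}\label{thm:size}
Let $1\leq n\leq k$.
\begin{itemize}
\item[$(i)$] There are an unprioritized system of $n$ defaults with $k$ justifications and a consequence $\Gamma\nc\exists A$ such that every sound and valid $\Gamma\vdash_\bS\exists A$ has $|\bS|\geq k$.
\item[$(ii)$] There are an unprioritized system of $n$ normal defaults and a consequence $\Gamma\nc\forall A$ such that every sound and valid $\Gamma\vdash_\bS\forall A$ has $|\bS|\geq2^n/(n+1)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Take pairwise exclusive contingent formulas $C_1,\ldots,C_k$. Distribute them as justifications among $n$ defaults with prerequisite $\top$, whose conclusions are fresh atoms $q_1,\ldots,q_n$. Let $\Gamma=\varnothing$ and $A=q_1\wedge\cdots\wedge q_n$. Then $\Gamma\nc\exists A$, but this fails over each $\{\neg C_j\}$. By validity, each $\neg C_j$ implies a member of $\bS$. A formula implied by two of them is a tautology, and soundness excludes tautologies from $\bS$.

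$(ii)$ Take the defaults $\frac{\top:p_i}{p_i}$ for $1\leq i\leq n$, and put $r=\lfloor n/2\rfloor$. Let $\Gamma$ say that at most $r+1$ of the $p_i$ are true, and let $A$ say that at least $r+1$ are. Every complete run applies $r+1$ defaults, so $\Gamma\nc\forall A$.

By soundness, for each $B\in\bS$ there is a model $v_B$ of $\Gamma$ falsifying $B$, defined on all the atoms involved. Say that $v_B$ \emph{covers} $I\subseteq\{p_1,\ldots,p_n\}$ if it makes all of $I$ true. Each $v_B$ covers at most $r+1$ sets of size $r$.

Suppose that some $I$ of size $r$ is not covered. Let $v$ make exactly the atoms in $I$ true, and put $X=\{\chi_v\vee\bigvee_{B\in\bS}\chi_{v_B}\}$. This base entails $\Gamma$ and is compatible with $\bS$. Applying the defaults for $I$ leaves only the model $v$. That run is complete and does not yield $A$, contrary to validity. Hence $|\bS|\geq\binom nr/(r+1)\geq2^n/(n+1)^2$.
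\end{proof}

So the bounds on $|\bS|$ in Theorem \ref{thm:adequacy} are optimal within a factor of two in the credulous case, and within a factor polynomial in $n+k$ in the skeptical case.

\subsection{Deciding derivability}
Credulous and skeptical consequence in Reiter's logic both lie at the second level of the polynomial hierarchy \cite{Gottlob92}. For controlled sequents, the two attitudes come far apart.

\begin{theorem}\label{thm:complexity}
Consider propositional systems with priorities given by partial orders. Given such a system and a sequent $\Gamma\vdash_\bS\varphi$, deciding derivability is
\begin{itemize}
\item[$(i)$] $\mathrm{coNP}$-complete for skeptical $\varphi$;
\item[$(ii)$] $\mathrm{coNEXP}$-complete for credulous $\varphi$.
\end{itemize}
Both lower bounds hold for unprioritized systems without norms.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exact}, we may consider validity instead.

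$(i)$ To certify invalidity, guess an order and a sequence of distinct rules for each quantifier. Guess which of the polynomially many triggers and blockers at the resulting stages are entailed, and check that these answers make the sequences complete runs. Let $H$ be the final outcome, $A$ the formula of $\varphi$, and $X$ the union of $\Gamma$ with the tests guessed to be entailed. For each of the other tests considered, for each member of $\bS$, and for $H\rhd A$, guess a valuation showing that $X$ does not entail it. If all checks succeed, $X$ is a counterexample. Conversely, any counterexample supplies a successful guess. For hardness, take the single default $\frac{p:p}{p}$. Then $\vdash_\varnothing\forall A$ is valid exactly when $A$ is a tautology.

$(ii)$ Whether $X$ is a counterexample depends only on the sets of valuations of the input atoms that extend to models of $\W^\lf\cup X^\lf$ and of $\W^\lo\cup X^\lo$. In nondeterministic exponential time, we can guess these two sets and enumerate all orders and runs.

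For hardness, we use the NEXP-completeness of $3$-colourability for graphs on $\{0,1\}^m$ whose edge relation is given by a circuit \cite{PY86}. Let $x_1,x_2$ be disjoint tuples of $m+2$ atoms. A value of $x_i$ encodes a vertex and one of four colours. Call a pair of values \emph{bad} if it uses the fourth colour, gives one vertex two different colours, or gives adjacent vertices the same colour. Take a circuit recognizing bad pairs, with atoms $z$ for its gates. Let $F(x_1,x_2,z)$ say that, if $z$ lists the correct gate values, the output is $1$. Then $F(\alpha_1,\alpha_2,z)$ is a tautology exactly when $(\alpha_1,\alpha_2)$ is bad.

For a literal $\ell$ over $x_i$, put $s(\ell)=i$, and let $\ell^\bot$ be its complement. Over fresh atoms, choose pairwise exclusive satisfiable formulas $\sigma_0,\sigma_1,\sigma_2,\tau$ and $\omega_\ell$, one for each such literal. We call them \emph{tags}. Let $J_i$ consist of the four tags $\omega_\ell$ with $\ell$ a colour literal over $x_i$. The defaults are
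\[
d_\ell=\frac{\top:\omega_\ell}{\neg\omega_{\ell^\bot}\wedge((\sigma_0\vee\sigma_{s(\ell)})\to\ell)},\qquad
g_0=\frac{\sigma_0\to F:\sigma_1,\sigma_2}{\neg\tau},\qquad
g_i=\frac{\neg\sigma_i:J_i}{\neg\tau}\quad(i=1,2).
\]
Let $\bS$ consist of all the formulas $\neg\omega_\ell$. This construction takes polynomial time. We claim that $\vdash_\bS\exists\neg\tau$ is valid if and only if the graph is not $3$-colourable.

First note that no run contains both $d_\ell$ and $d_{\ell^\bot}$. On the other hand, let $X$ be compatible with $\bS$, and let $L$ be a consistent set of literals. If $\ell^\bot\notin L$, a model of $X\cup\{\omega_\ell\}$ satisfies the conclusion of every $d_{\ell'}$ with $\ell'\in L$, since it falsifies all other tags. So these defaults form a run over $X$, which we call the \emph{$L$-run}, and it keeps every such $\omega_\ell$ consistent. Moreover, every justification implies $\neg\tau$, so adding $\neg\tau$ never refutes one.

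Suppose that the graph is not $3$-colourable, and let $X$ be compatible with $\bS$. Let $Y_i$ be the set of values of $x_i$ consistent with $X\cup\{\sigma_i\}$. If some vertex has no colour in $Y_i$, let $L$ spell out that vertex over $x_i$. The $L$-run yields $\neg\sigma_i$, and $g_i$ is then active. Otherwise, each vertex has a colour in both $Y_1$ and $Y_2$. Then $Y_1\times Y_2$ contains a bad pair, since these colours would otherwise agree and form a proper $3$-colouring. Let $L$ spell out this pair. The $L$-run yields $\sigma_0\to F$ and keeps each of $\sigma_1,\sigma_2$ consistent, so $g_0$ is then active. In both cases $X\nc\exists\neg\tau$.

Suppose now that $f$ is a proper $3$-colouring. Let $X$ say, for $i=1,2$, that if $\sigma_i$ holds then $x_i$ encodes a pair $(u,f(u))$. This base is compatible with $\bS$. Assume that some run over $X$ applies one of $g_0,g_1,g_2$. The first such application follows an $L$-run.
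\begin{itemize}
\item[$-$] Suppose it applies $g_i$ with $i\in\{1,2\}$. The justifications $J_i$ prevent $L$ from containing a colour literal over $x_i$. So some value $(u,f(u))$ of $x_i$ agrees with $L$. Together with $\sigma_i$, it gives a model of $X$ and of the conclusions drawn, and this model falsifies the prerequisite.
\item[$-$] Suppose it applies $g_0$. The justifications provide values $(u_1,f(u_1))$ and $(u_2,f(u_2))$ of $x_1$ and $x_2$ that agree with $L$. This pair is not bad, so some value of $z$ falsifies $F$. Together with $\sigma_0$, these values give a model of $X$ and of the conclusions drawn, which again falsifies the prerequisite.
\end{itemize}
Hence only defaults $d_\ell$ are ever applied. Every model of $\tau$ satisfies $X$ and their conclusions, so $X$ is a counterexample.
\end{proof}

\section{Priorities, cases and uncertain facts: examples}\label{sec:examples}

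\begin{example}[The two orders]
Return to Example \ref{ex:intro}. Put $A=p\wedge\neg q$ and $\bS=\{p,\neg A\}$. A proof of $\vdash_\bS\exists A$ ends with $ord_\exists$, preceded by
\[
\frac{\vdash_\bS\on(\varnothing,d_2)\qquad\vdash_\bS\off(\varnothing,d_1)\qquad\vdash_\bS[\{d_2\},\succ]\exists A}{\vdash_\bS[\varnothing,\succ]\exists A}\ \delta_{d_2}
\]
The first premise follows by $on$ and $ctl$, as the trigger is a tautology and the blocker is equivalent to $\neg A$. The second follows by $\mathit{off}$ and $ctl$, as the trigger is equivalent to $p$. The third follows by the short form of $stop$, then $out$ and $ctl$. The end-sequent is sound, although $A$ implies the constraint $p$.
\end{example}

\begin{example}[Cases on provability]
Consider the unprioritized defaults
\[
d_1=\frac{q\to p:q}{q},\qquad d_2=\frac{\top:\neg p}{q}.
\]
Let $X$ be consistent with $q$. If $X\models q\to p$, then $d_1$ is active at $\varnothing$, and otherwise $d_2$ is. By Theorem \ref{thm:exact}, $\Gp$ proves $\vdash_{\{\neg q\}}\exists q$. Over $\{p\}$ only $d_1$ can ever be applied, and over $\varnothing$ only $d_2$. A $\Gd$ proof commits to one set of jointly applied defaults, so no single such proof covers both situations. Thus Theorem \ref{thm:exact} goes beyond strong adequacy already in the setting of \cite{PS25}.
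\end{example}

\begin{example}[Obligations under uncertain facts]
The query $\forall_\D\exists_\N A^\lo$ says that, however the factual conflicts are settled, some way of settling the normative ones makes $A$ obligatory. Let $x,y,z$ be disjoint tuples of atoms. For each literal $\ell$ over $x$, take the default $\frac{\top^\lf:\ell^\lf}{\ell^\lf}$ and the norm $\frac{\ell^\lf:\ell^\lo}{\ell^\lo}$. For each literal $\ell$ over $y$, take the norm $\frac{\top^\lf:\ell^\lo}{\ell^\lo}$. With no priorities, the defaults choose a value of $x$, and the norms copy it and choose a value of $y$. Hence
\[
\varnothing\nc\forall_\D\exists_\N F(x,y,z)^\lo\quad\text{if and only if}\quad\forall x\,\exists y\,\forall z\,F\text{ is true}.
\]
This form of consequence is therefore $\Pi^p_3$-hard. Unless the polynomial hierarchy collapses, it has no polynomial-time many-one reduction to the credulous or skeptical problems axiomatized in \cite{BO02}.
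\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For finite systems of defaults and norms, hypothetical soundness yields cut-free controlled calculi that accommodate priorities and skeptical reasoning, and that derive every valid controlled sequent. Corollary \ref{cor:scope} confirms, for Brewka's semantics, the suggestion in \cite{PS25} that the original calculi must be modified, and Theorem \ref{thm:scope} identifies the reason.

Several questions remain. Our size bounds count constraints and non-classical inferences, and say nothing about the length of the classical subproofs. We have not classified the complexity of derivability for mixed queries. Finally, Proposition \ref{prop:all} treats fixed-point accounts of priority by enumerating sets of valuations. Calculi for them with one scheme per default would be preferable.

\begin{thebibliography}{99}

\bibitem{BH95} F.~Baader and B.~Hollunder. Priorities on defaults with prerequisites, and their application in treating specificity in terminological default logic. \emph{Journal of Automated Reasoning}, 15:41--68, 1995.

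\bibitem{BSZ24} K.~van Berkel, C.~Stra{\ss}er and Z.~Zhou. Towards an argumentative unification of default reasoning. In \emph{Computational Models of Argument (COMMA 2024)}. IOS Press, 2024.

\bibitem{BMMTV11} O.~Beyersdorff, A.~Meier, S.~M\"uller, M.~Thomas and H.~Vollmer. Proof complexity of propositional default logic. \emph{Archive for Mathematical Logic}, 50:727--742, 2011.

\bibitem{BO02} P.~A.~Bonatti and N.~Olivetti. Sequent calculi for propositional nonmonotonic logics. \emph{ACM Transactions on Computational Logic}, 3:226--278, 2002.

\bibitem{Brewka94} G.~Brewka. Adding priorities and specificity to default logic. In \emph{JELIA 1994}, LNCS 838, pages 247--260. Springer, 1994.

\bibitem{EMTT96} J.~Engelfriet, V.~W.~Marek, J.~Treur and M.~Truszczy\'nski. Infinitary default logic for specification of nonmonotonic reasoning. In \emph{JELIA 1996}, LNCS 1126. Springer, 1996.

\bibitem{Gottlob92} G.~Gottlob. Complexity results for nonmonotonic logics. \emph{Journal of Logic and Computation}, 2:397--425, 1992.

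\bibitem{Horty07} J.~F.~Horty. Defaults with priorities. \emph{Journal of Philosophical Logic}, 36:367--413, 2007.

\bibitem{Liberatore04} P.~Liberatore. Where fail-safe default logics fail. arXiv:cs/0403032, 2004.

\bibitem{Lukas88} W.~{\L}ukaszewicz. Considerations on default logic: an alternative approach. \emph{Computational Intelligence}, 4:1--16, 1988.

\bibitem{Lupea08} M.~Lupea. Axiomatization of credulous reasoning in default logics using sequent calculus. In \emph{SYNASC 2008}. IEEE, 2008.

\bibitem{OBB20} D.~Odekerken, A.~Borg and F.~Bex. Estimating stability for efficient argument-based inquiry. In \emph{Computational Models of Argument (COMMA 2020)}. IOS Press, 2020.

\bibitem{PY86} C.~H.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71:181--185, 1986.

\bibitem{PP17} M.~Piazza and G.~Pulcini. Unifying logics via context-sensitiveness. \emph{Journal of Logic and Computation}, 27:21--40, 2017.

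\bibitem{PS25} M.~Piazza and A.~Sabatini. A logic for default deontic reasoning. arXiv:2512.18824, 2025.

\bibitem{Reiter80} R.~Reiter. A logic for default reasoning. \emph{Artificial Intelligence}, 13:81--132, 1980.

\bibitem{Rintanen98} J.~Rintanen. Complexity of prioritized default logics. \emph{Journal of Artificial Intelligence Research}, 9:423--461, 1998.

\bibitem{Sabatini25} A.~Sabatini. \emph{Nonmonotonic and normative reasoning: a unified proof-theoretic framework}. PhD thesis, Scuola Normale Superiore, Pisa, academic year 2024/2025.

\end{thebibliography}

\end{document}
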